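# Optimal energy distance subsamples can be less accurate than uniform subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy distance-based subsampling Markov chain Monte Carlo (EDSS-MCMC) replaces $N$ observations by the $n$ of them that are closest to the full data in energy distance. We study the exact minimizers when the data are uniform on $[0,1]^p$, the dimension $p\ge3$ is fixed, $n$ is large and $N\ge C_0n\log n$. With high probability, every minimizer misses a fixed fraction of the mass in a slab of width of order $n^{-1/p}$ near each face. Its one-dimensional marginals therefore have Kolmogorov error at least of order $n^{-1/p}$, against $n^{-1/2}$ for a uniform subsample. A matching upper bound holds over all convex sets. Consequently, there are fixed, correctly specified, regular exponential families in which the EDSS posterior lies polynomially farther from the true parameter than the posterior built from a uniform subsample. In these families its total variation distance from the full posterior tends to one.

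**Keywords** Bayesian inference, boundary layer, discrepancy, energy distance, lower bound, subsampling

**MSC(2020)** 62D05, 62F15, 11K38

## 1 Introduction

Each step of the Metropolis-Hastings (MH) algorithm evaluates the likelihood of all $N$ observations, which is too costly when $N$ is large. Subsampling methods use $n\ll N$ observations instead. A uniform subsample estimates the average log-likelihood with an error of order $n^{-1/2}$ in every dimension. The purpose of designing a subsample is to do better.

Wang, Sun and Liu [17] proposed the subsample that minimizes the energy distance to the full data. They bound its log-likelihood error by the $L^2$ norm of the log-likelihood times the square root of the energy distance [17, Proposition 3.3]. They conclude, after their Remark 3.7, that this error is always smaller than that of uniform subsampling.

In this paper, we show that exact minimization creates a systematic bias, and we find its order. For uniform data on $[0,1]^p$ with $p\ge3$, $n$ large and $N\ge C_0n\log n$, every optimal subsample has, with high probability, a nonuniform layer along each face. Its marginal Kolmogorov distances, star discrepancy and convex-set discrepancy all have exact order $n^{-1/p}$. Thus even the distribution of a single coordinate suffers from the curse of dimensionality. We then give fixed models in which the bias moves the posterior by more than the error of uniform subsampling.

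Section 2 recalls the method and the known bounds. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Background and related work

### 2.1 The EDSS-MCMC algorithm

Let $F_N$ be the empirical distribution of $\boldsymbol x_1,\dots,\boldsymbol x_N\in[0,1]^p$, and let $F_U$ be that of a subset $U$ of $n$ observations.

**Definition 2.1** (See [15, 17]). The energy distance is
$$ED(F_N,F_U)=-\iint\|\boldsymbol x-\boldsymbol y\|_2\,d(F_U-F_N)(\boldsymbol x)\,d(F_U-F_N)(\boldsymbol y).$$
An *optimal subsample* $U_n^*$ is any minimizer among the subsets of size $n$.

For a model $f(\cdot|\theta)$ with prior density $\pi_0$, put
$$l_U(\theta)=\int\log f(\boldsymbol x|\theta)\,dF_U,\qquad \Lambda_U(\theta,\theta')=l_U(\theta')-l_U(\theta),\qquad \pi_U(\theta)\propto\pi_0(\theta)e^{Nl_U(\theta)}.$$
We write $l$, $\Lambda$ and $\pi$ for the full data versions. The acceptance ratio in [17, (3.3)] is the MH ratio of $\pi_n^*=\pi_{U_n^*}$, so this is the invariant distribution of EDSS-MCMC. For comparison, $\pi_n^{\rm Uni}$ denotes $\pi_U$ for one uniformly drawn subset $U$.

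### 2.2 Known bounds

Mak and Joseph [12] introduced support points, which minimize the energy distance without the subset constraint. Their integration bound requires Sobolev smoothness of order about $(p+1)/2$. Colasanto et al. [5] proved that the least energy distance from a regular $p$-dimensional target has order $n^{-1-1/p}$. For differentiable kernels, Chen et al. [4] showed that stationary configurations integrate each function in the native space faster than the worst-case bound predicts. Marzo and Mas [13], following Wolff, derived discrepancy upper bounds for Riesz energy minimizers on spheres.

On the negative side, poor low-dimensional projections motivated projected support points [11], and Li [10] showed that support points can leave a convex support. Lower bounds for subsampling MCMC and Bayesian coresets appear in [2, 9]. To our knowledge, no earlier result shows that the marginals of energy distance minimizers converge more slowly than those of a random sample. General discrepancy lower bounds cannot show this, because a Latin hypercube has marginal error $O(1/n)$.

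Our argument borrows from the theory of jellium, a system of point charges in a neutralizing background. The Budd-Vannimenus sum rule [1] relates the potential drop at a surface to the bulk energy. Related sum rules and edge oscillations for the planar Coulomb gas are studied in [3]. Equidistribution of the energy in the bulk is proved in [14] for singular Riesz kernels. We need estimates of both kinds up to the boundary, for the kernel $-\|\boldsymbol x\|_2$ and under the subset constraint. We obtain them with Widman's hole-filling device [18] and the defect measures of Gérard [7] and Tartar [16].

## 3 Main results

Throughout, $p\ge3$ is fixed and the observations are independent and uniform on $[0,1]^p$. For an interval $I$, let $S_I=\{\boldsymbol x:x^{(1)}\in I\}$, where $x^{(1)}$ is the first coordinate.

### 3.1 The boundary layer

**Theorem 3.1.** *There are positive constants $c,C,C_0$, depending only on $p$, with the following property. If $n\ge C_0$ and $N\ge C_0n\log n$, then with probability at least $1-1/n$ every optimal subsample satisfies:*

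(i) *for some interval $I\subset[0,Cn^{-1/p}]$,*
$$F_N(S_I)-F_{U_n^*}(S_I)\ge cn^{-1/p};$$

(ii) *$|F_N(K)-F_{U_n^*}(K)|\le Cn^{-1/p}$ for every convex set $K$, and $ED(F_N,F_{U_n^*})\le Cn^{-1-1/p}$.*

By symmetry, (i) holds at every face. From now on, limits are taken as $n\to\infty$ with $N\ge C_0n\log n$, for any choice of minimizers.

**Corollary 3.2.** *With probability tending to one, $\sup_K|F_N(K)-F_{U_n^*}(K)|$ has exact order $n^{-1/p}$ for each of the following classes: the slabs $S_{[0,t]}$, the anchored boxes, the half-spaces and the convex sets. At any fixed level, the Kolmogorov-Smirnov test rejects uniformity of the first coordinate of $U_n^*$ with probability tending to one.*

The idea behind (i) is as follows. In the interior, an optimal configuration has a positive energy density, and optimality under shears makes its stress isotropic. Pushing the outermost points inward therefore releases energy at first order. At a minimizer, a drop of the potential across the face must offset this gain. A uniform marginal produces no such drop.

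### 3.2 Consequences for EDSS-MCMC

Consider first the regular exponential family
$$f(\boldsymbol x|\theta)\propto\exp\Big\{\sum_{j=1}^d\theta_j\,(x^{(1)})^{a_j}\Big\},\qquad\theta\in[-1,1]^d,\tag{3.1}$$
with a prior density bounded above and away from zero. The true parameter is $\theta=0$. Let $\mathbf e_j$ denote the coordinate vectors.

**Theorem 3.3.** *Let $0<a_-<a_+<p/2-1$. There is an integer $d=d(p,a_-,a_+)$ such that, for any fixed distinct $a_1,\dots,a_d\in[a_-,a_+]$, the following hold for some $c,C>0$.*

(i) *With probability tending to one, $\max_j|\Lambda_{U_n^*}(0,\mathbf e_j)-\Lambda(0,\mathbf e_j)|\ge cn^{-(1+a_+)/p}$.*

(ii) *In probability,*
$$\pi_n^*\big\{cn^{-(1+a_+)/p}\le\|\theta\|_2\le Cn^{-(1+a_-)/p}\big\}\to1\quad\text{and}\quad\|\pi-\pi_n^*\|_{TV}\to1.$$
*In contrast, $\pi_n^{\rm Uni}\{\|\theta\|_2\le t_nn^{-1/2}\}\to1$ in probability whenever $t_n\to\infty$.*

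Note that $(1+a_+)/p<1/2$. Small exponents give a rate arbitrarily close to $n^{-1/p}$. Large exponents show that the failure persists for log-likelihoods with $k$ continuous derivatives on the closed cube, for any integer $k<p/2-1$.

The integer $d$ comes from a compactness argument. An explicit example, which is not regular at the truth, is
$$f(\boldsymbol x|\theta)\propto\exp\big(-\theta_1\mathbf 1\{\theta_2<x^{(1)}\le\theta_3\}\big),\qquad0\le\theta_1\le1,\quad0\le\theta_2\le\theta_3\le1/2,\tag{3.2}$$
with the uniform prior. Let $KL(\theta)=-\int\log f(\boldsymbol x|\theta)\,d\boldsymbol x$ be the Kullback-Leibler divergence from the true distribution.

**Theorem 3.4.** *In model (3.2), there are $c,C>0$ such that, in probability,*
$$\pi_n^*\{cn^{-1/p}\le KL(\theta)\le Cn^{-1/p}\}\to1,\qquad\pi_n^{\rm Uni}\{KL(\theta)\le Cn^{-1}\log n\}\to1,$$
*and $\|\pi-\pi_n^*\|_{TV}\to1$.*

**Remark 3.5.** In (3.1) the log-likelihood is bounded, and $\sqrt{ED(F_N,F_{U_n^*})}=O_P(n^{-1/2-1/(2p)})$. Hence Theorem 3.3(i) shows that the $L^2$ bound of [17, Proposition 3.3] fails for optimal subsamples, even with an extra constant factor. It also reverses the comparison drawn from [17, Remark 3.7], since uniform subsampling has mean absolute error at most $n^{-1/2}$ for each $\Lambda(0,\mathbf e_j)$.

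**Remark 3.6.** A small energy distance does not by itself cause the bias. Suppose that $n$ divides $N$. Order the data along a Hilbert curve, as in [8], and draw one point from each of $n$ equal consecutive blocks. By Lemma A.4, the expected energy distance is again $O(n^{-1-1/p})$. Yet this is a stratified sample, so no average has a larger variance than under uniform sampling with replacement.

## 4 Discussion

For uniform data in dimension $p\ge3$, the discrepancy of an optimal subsample has exact order $n^{-1/p}$. No refinement of the analysis can therefore show that exact energy distance minimization always improves on uniform subsampling. Such a guarantee needs further assumptions on the model or a different way of selecting points.

The lower bound concerns exact solutions of [17, (3.2)]. It does not cover the approximate solvers in Algorithms 2 and 3 of that paper. Its constant is not explicit, so it does not contradict the simulations reported there. The upper bound uses only that no single exchange of points lowers the energy distance. We leave open the case $p=2$, nonuniform data, subsample sizes proportional to $N$, and whether $d=1$ is possible in Theorem 3.3.

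## References

1. Budd H F, Vannimenus J. Surface forces and the jellium model. Phys Rev Lett, 1973, 31: 1218–1221
2. Campbell T. General bounds on the quality of Bayesian coresets. arXiv:2405.11780, 2024
3. Cardoso G, Stéphan J-M, Abanov A G. The boundary density profile of a Coulomb droplet. Freezing at the edge. arXiv:2009.02359, 2020
4. Chen Z, Karvonen T, Kanagawa H, et al. Stationary MMD points. arXiv:2505.20754, 2025
5. Colasanto F, Focardi M, Fornasier M, et al. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026
6. DeVore R A, Sharpley R C. Besov spaces on domains in $\mathbb R^d$. Trans Amer Math Soc, 1993, 335: 843–864
7. Gérard P. Microlocal defect measures. Comm Partial Differential Equations, 1991, 16: 1761–1794
8. He Z, Owen A B. Extensible grids: Uniform sampling on a space filling curve. J R Stat Soc Ser B, 2016, 78: 917–931
9. Johndrow J E, Pillai N S, Smith A. No free lunch for approximate MCMC. arXiv:2010.12514, 2020
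10. Li Z. Unconstrained support points can leave a convex support. arXiv:2611.00514, 2026
11. Mak S, Joseph V R. Projected support points: A new method for high-dimensional data reduction. arXiv:1708.06897, 2017
12. Mak S, Joseph V R. Support points. Ann Statist, 2018, 46: 2562–2592
13. Marzo J, Mas A. Discrepancy of minimal Riesz energy points. Constr Approx, 2021, 54: 473–506
14. Petrache M, Rota Nodari S. Equidistribution of jellium energy for Coulomb and Riesz interactions. Constr Approx, 2018, 47: 163–210
15. Székely G J, Rizzo M L. Testing for equal distributions in high dimension. InterStat, 2004, 5
16. Tartar L. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. Proc Roy Soc Edinburgh Sect A, 1990, 115: 193–230
17. Wang S M, Sun F S, Liu M-Q. Energy distance-based subsampling Markov chain Monte Carlo. Sci China Math, 2025, 68: 2207–2230
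18. Widman K-O. Hölder continuity of solutions of elliptic systems. Manuscripta Math, 1971, 5: 299–308

## Appendix A

### A.1 Notation

Here $x_1$ denotes the first coordinate of $x$, $|x|$ is the Euclidean norm, $B_r=(-r,r)^p$ and $m=(p+1)/2$. Constants depend only on $p$ and on fixed auxiliary functions.

A constant $D_0=D_0(p)\ge1$ will be chosen in Lemma A.2. Until then, other constants do not depend on it. Put $R=\lfloor(n/D_0)^{1/p}\rfloor$ and $D=n/R^p\in[D_0,2^pD_0]$. Multiply the data by $R$, so that they lie in $Q=[0,R)^p$. Let $\mu$ be the counting measure of an optimal subsample, let $\lambda$ give mass $n/N$ to each data point, and set
$$\nu=\mu-\lambda,\qquad\phi(x)=-\int|x-y|\,d\nu(y),\qquad\mathcal E(\alpha)=-\iint|x-y|\,d\alpha(x)\,d\alpha(y).$$
Thus $\mathcal E(\nu)=n^2R\cdot ED(F_N,F_{U_n^*})$.

For an integer $1/\varepsilon$, call the data *$\varepsilon$-regular* if the points are distinct, $R\ge1/\varepsilon$, $N/n\ge\varepsilon^{-p-1}$, and
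$$|\lambda(q)-D\varepsilon^p|\le D\varepsilon^{p+1}\quad\text{for every cube $q\subset Q$ of the grid of mesh }\varepsilon.$$
Subsections A.2 and A.3 concern deterministic $\varepsilon$-regular data with $\varepsilon$ sufficiently small. Their constants do not depend on $\varepsilon$.

Let $\Delta_h^p$ be the $p$-th forward difference with step $h$. Define
$$\langle g,g'\rangle=c_p\iint\Delta_h^pg(x)\,\Delta_h^pg'(x)\,|h|^{-2p-1}\,dx\,dh,\qquad[g]^2=\langle g,g\rangle.$$
By Plancherel's theorem, $[g]$ is a multiple of the homogeneous $H^m$ seminorm. The Fourier transform of $-|x|$ is a positive multiple of $|\xi|^{-p-1}$ away from zero, and $\nu$ has mass zero. We can therefore choose $c_p>0$ so that
$$\int g\,d\nu=\langle g,\phi\rangle\quad\text{for }g\in H^m(\mathbb R^p)+\operatorname{span}\{1,\phi\}.\tag{A.1}$$

Let $[g]_A^2$ be the part of $[g]^2$ in which at least one node $x+ih$, $0\le i\le p$, lies in $A$. Define a measure by
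$$e_g(A)=c_p\sum_{i=0}^p\iint\mathbf 1_A(x+ih)\,|\Delta_h^pg(x)|^2|h|^{-2p-1}\,dx\,dh,$$
and write $e=e_\phi$. Then $[g]_A^2\le e_g(A)\le(p+1)[g]_A^2$. If $g$ vanishes outside $A$, then
$$|\langle g,g'\rangle|\le[g]\,e_{g'}(A)^{1/2}.\tag{A.2}$$

We use two standard facts about polynomials of degree less than $p$.

* **(P1)** For a cube $B$ of fixed size and $g\in H^m(B)$, some such polynomial $P$ satisfies $\|g-P\|_{L^\infty(B)}+\|g-P\|_{H^m(B)}\le Ce_g(B)^{1/2}$. This combines Whitney's inequality, the description of $H^m(B)$ by differences [6], and Sobolev embedding, since $p/2<m<p$.
* **(P2)** There is an integer $M=M(p)$ with the following property. If a subset of the unit cube meets each of its $M^p$ congruent subcubes, then any such polynomial bounded by $1$ on that subset is bounded by $2$ on the cube. This follows from Markov's inequality for polynomials.

### A.2 Energy estimates up to the boundary

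Exchanging a selected point $x$ for an unselected point $y$ changes $\mathcal E(\nu)$ by $2\{\phi(y)-\phi(x)+|x-y|\}$, which must be nonnegative. Put
$$\psi_0(y)=\max_{x\text{ selected}}\{\phi(x)-\min(|x-y|,\sqrt pR)\}.$$
This function is 1-Lipschitz. It is at least $\phi$ at selected points and at most $\phi$ at unselected points. Hence
$$(\phi-\psi_0)\,\nu\le0\quad\text{as a measure}.\tag{A.3}$$
Moreover, $\phi-\psi_0$ has a zero in every convex set that contains points of both kinds.

Let $\rho(x)=1+\operatorname{dist}(x,Q)$. Smoothing $\psi_0$ with a Whitney partition of unity at scale $\rho$ gives a function $\psi$ with
$$|\psi-\psi_0|\le C\rho,\qquad|\nabla^j\psi|\le C\rho^{1-j}\quad(1\le j\le p),$$
which is constant where $\rho\ge CR$. Splitting the $h$-integral at $|h|=\rho/(2p)$ shows that $e_\psi$ has density at most $C\rho^{1-p}$. Where $\rho\ge C'R$, another node must lie within $CR$ of $Q$, so the density is at most $CR^{p+2}\rho^{-2p-1}$. Since $p\ge3$, integration gives
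$$e_\psi(A)\le C(|A\cap Q|+R^{p-1}).\tag{A.4}$$

A *cell* is a half-open unit lattice cube $q$, and $q^*$ is its concentric triple. Fix a smooth nonnegative partition of unity $\{\eta_q\}$ consisting of translates of one function, with $\eta_q$ supported in $q^*$. A cell in $Q$ is *good* if each of its $M^p$ subcubes contains both a selected and an unselected point. Otherwise it is *bad*.

**Lemma A.1.** *Let $q\subset Q$ be a cell and $u=\phi-\psi$.*

(i) *$|\nu|(q)\le CD+Ce(q^*)^{1/2}$.*

(ii) *If $q$ is bad, then $e(q)\ge cD^2$.*

(iii) *If $q$ is good, then $\|\eta_qu\|_{H^m}^2\le C(1+e(q^*))$.*

*Proof.* For (i), take a bump $0\le g\le1$ that equals $1$ on $q$ and is supported in $q^*$. Then $|\nu|(q)\le\int g\,d\nu+2\lambda(q^*)$, and (A.1) and (A.2) apply.

For (ii), on some subcube either $\nu=-\lambda$ or $\nu\ge\lambda$. A fixed nonnegative bump $g$ in that subcube gives $cD\le|\int g\,d\nu|\le Ce(q)^{1/2}$.

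For (iii), take $P$ from (P1) for $\phi$ on $q^*$, and let $x_q$ be the center of $q$. Each subcube contains a zero of $\phi-\psi_0$. At these zeros, $|P-\psi_0(x_q)|\le C(1+e(q^*)^{1/2})$. By (P2), the polynomial $P-\psi_0(x_q)$ satisfies the same bound in $H^m(q^*)$. Finally, $\psi-\psi_0(x_q)$ is bounded in $C^p(q^*)$. □

**Lemma A.2.** *If $D_0$ is large enough, every union $W\subset Q$ of cells satisfies*
$$e(W\cup Q^c)\le C(|W|+R^{p-1}),\qquad|\nu|(W)\le C|W|+C(|W|R^{p-1})^{1/2}.\tag{A.5}$$
*Moreover, $\phi=\psi+w+\phi^\flat$, where $w\in H^m$ and*
$$[\phi^\flat]^2\le CR^{p-1},\qquad\int_{x_1\le t}w^2\,dx\le C(1+t)R^{p-1}\quad(t\ge0).\tag{A.6}$$

*Proof.* Let $\Omega_0$ be the union of $W$, $Q^c$ and the $n_{\rm bad}$ bad cells. Obtain $\Omega_{j+1}$ from $\Omega_j$ by adding all neighboring cells. With $V=|W|+R^{p-1}+n_{\rm bad}$, we have $|\Omega_j\cap Q|\le C(1+j)^pV$. Put $b_0=e(\Omega_0)$ and $b_i=e(\Omega_i\setminus\Omega_{i-1})$ for $i\ge1$. Their sum is finite.

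Fix $j\ge0$ and set
$$A=\Omega_{j+1},\qquad\zeta_j=\sum_{q\not\subset\Omega_j}\eta_q,\qquad\phi_j=\psi+\zeta_ju.$$
The difference $\phi-\phi_j=(1-\zeta_j)u$ vanishes outside $A$. By (A.1), (A.3) and the bound $|\psi-\psi_0|\le C$ on $Q$,
$$[\phi]_A^2+[\phi-\phi_j]^2-[\phi_j]_A^2=2\langle\phi-\phi_j,\phi\rangle=2\int(1-\zeta_j)u\,d\nu\le C|\nu|(A).\tag{A.7}$$

For each $(x,h)$, only boundedly many of the differences $\Delta_h^p(\eta_qu)(x)$ are nonzero. If $q$ is far from $A$, only steps $|h|\ge c\operatorname{dist}(q,A)$ contribute to $[\eta_qu]_A$. All cells outside $\Omega_j$ are good, so Lemma A.1(iii) gives
$$\begin{aligned}[\zeta_ju]_A^2&\le C\sum_{q\not\subset\Omega_j}(1+\operatorname{dist}(q,A))^{-p-1}(1+e(q^*))\\&\le C(1+j)^pV+C\sum_{i\ge j}(1+i-j)^{-p-1}b_i.\end{aligned}$$
Here we used that $(1+|x|)^{-p-1}$ is summable on $\mathbb Z^p$ and that $A$ contains the outermost cells of $Q$.

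For any $\delta>0$, Lemma A.1(i) gives $|\nu|(A)\le C_\delta D(1+j)^pV+\delta(e(A)+b_{j+2})$. Insert these bounds and (A.4) into (A.7), and absorb the term $\delta e(A)$. We obtain
$$\sum_{i\le j}b_i+[\phi-\phi_j]^2\le C\sum_{i\ge j}(1+i-j)^{-p-1}b_i+CD(1+j)^pV.\tag{A.8}$$

Multiply by $(j_0+j)^{-p-2}$, where $j_0\ge1$, and sum over $j\ge0$. The coefficient of $b_i$ on the left is at least $c(j_0+i)^{-p-1}$. On the right it is at most
$$Cj_0^{-1}\sum_{j\le i}(j_0+j)^{-p-1}(1+i-j)^{-p-1}\le Cj_0^{-1}(j_0+i)^{-p-1}.$$
A large $j_0=j_0(p)$ therefore yields
$$\sum_i(1+i)^{-p-1}b_i\le CDV.\tag{A.9}$$

By Lemma A.1(ii), $cD^2n_{\rm bad}\le b_0\le CDV$. Fix $D_0$ so large that this forces $n_{\rm bad}\le V/2$. Then $V\le2(|W|+R^{p-1})$, which proves the first bound in (A.5). The second follows from Lemma A.1(i) and the Cauchy-Schwarz inequality.

Finally, take $W=\emptyset$, $w=\zeta_0u$ and $\phi^\flat=\phi-\phi_0$. The first bound in (A.6) follows from (A.8) and (A.9), and the second from Lemma A.1(iii) and (A.5). □

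For $r\ge1$, define
$$Y_r(z)=\sup\Big\{\Big|\int g\Big(\frac{x-z}r\Big)d\nu(x)\Big|:g\in C_c^\infty(B_1),\ \|g\|_{C^{2p}}\le1\Big\}.$$

**Lemma A.3.** (i) *$|\nu(K)|\le CR^{p-1}$ for every convex $K$.*

(ii) *If $\Sigma=\{0\}\times[-4R,5R]^{p-1}$, then $\int_\Sigma Y_r(z)^2dz\le Cr^{p-2}R^{p-1}$ for all $r\ge1$.*

(iii) *If $\chi\in C_c^\infty(-1,1)$ and $1\le r\le4R$, then $|\int\chi(x_1/r)\,d\nu|\le C\|\chi\|_{C^{2p}}r^{-p/2}R^{p-1}$.*

*Proof.* (i) We may assume $K\subset Q$. For $r\ge1$, at most $CrR^{p-1}$ cells of $Q$ lie within distance $r$ of $\partial K$. Let $g$ be $\mathbf 1_K$ mollified at unit scale. By (A.5), $|\nu(K)-\langle g,\phi\rangle|\le CR^{p-1}$.

We have $\|\Delta_h^pg\|_2^2\le CR^{p-1}\min(|h|^{2p},|h|)$, and $\Delta_h^pg$ vanishes at distance more than $1+p|h|$ from $\partial K$. By (A.5), the steps $|h|\le1$ contribute at most $CR^{p-1}$ to $\langle g,\phi\rangle$. The steps $r\le|h|<2r$ contribute at most
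$$C(r^{-p}R^{p-1})^{1/2}(rR^{p-1})^{1/2}.$$
Summing over dyadic $r\ge1$ proves (i).

(ii) Write $g_{z,r}=g((\cdot-z)/r)$, so that $[g_{z,r}]\le Cr^{-1/2}$. Moving all differences onto $g_{z,r}$ gives $\langle g_{z,r},\psi+w\rangle=\int(\psi+w)\,\mathcal Lg_{z,r}\,dx$, where
$$\mathcal Lg=c_p\int\Delta_{-h}^p\Delta_h^pg\,|h|^{-2p-1}dh.$$
The function $\mathcal Lg_{z,r}$ has integral zero and is bounded by $Cr^{-p-1}(1+|x-z|/r)^{-2p-1}$. Since $\psi$ is Lipschitz, its contribution is $O(1)$. Using (A.2) for $\phi^\flat$, we obtain
$$Y_r(z)^2\le C+Cr^{-p-2}\int w^2\Big(1+\frac{|x-z|}r\Big)^{-2p-1}dx+Cr^{-1}e_{\phi^\flat}(z+B_r).$$
By (A.6), the integrals of these three terms over $\Sigma$ are at most $CR^{p-1}$ times $1$, $r^{-2}$ and $r^{p-2}$, respectively.

(iii) Let $g(y)=\chi(y_1)b(y_2,\dots,y_p)$, where $b$ is a fixed bump of integral one. On $Q$ we have $\chi(x_1/r)=r^{1-p}\int_\Sigma g_{z,r}(x)\,dz$. Apply (ii) and the Cauchy-Schwarz inequality. □

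### A.3 The marginal cannot be uniform near a face

**Lemma A.4.** *Let $\beta$ be a positive measure of integer mass $k$ on a cube of side $r$. There is a random $k$-point counting measure $\hat\beta$ with mean $\beta$ such that $\mathcal E(\hat\beta-\beta)$ has expectation at most $Crk^{1-1/p}$.*

*Proof.* Cut $\beta$ into $k$ consecutive pieces of unit mass along a Hilbert curve, splitting atoms if necessary. Draw one point from each piece independently. The cross terms have mean zero, so the expected energy is at most the sum of the diameters of the pieces. If their parameter intervals have lengths $t_i$, this sum is at most $Cr\sum_it_i^{1/p}\le Crk^{1-1/p}$. □

Put $\Xi(t)=R^{1-p}\nu\{x_1\le t\}$. By Lemma A.3(i), $|\Xi|\le C$.

**Lemma A.5.** *For all sufficiently small $\varepsilon$, every optimal subsample of $\varepsilon$-regular data satisfies $\sup_{0\le t\le1/\varepsilon}|\Xi(t)|>\varepsilon$.*

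*Proof.* Suppose that there are counterexamples along a sequence $\varepsilon\to0$. All limits below are along this sequence or a subsequence.

**Step 1. Rescaling about a random boundary point.** Set
$$L=\log(1/\varepsilon),\qquad\ell=L^{(1-p)/2},\qquad\varrho=DL^m,\qquad H=\{y_1>0\}.$$
Let $z$ be uniform on $\Sigma_0=\{0\}\times[\sqrt R,R-\sqrt R]^{p-1}$. The symbols $\mathbb P$ and $\mathbb E$ refer to $z$. Let $\mu_z$ and $\lambda_z$ be the images of $\mu$ and $\lambda$ under $y=(x-z)/L$, and put
$$\sigma=\ell(\mu_z-\lambda_z),\qquad\tilde\sigma=\ell\mu_z-\varrho\mathbf 1_Hdy.$$
Regularity gives
$$\Big|\int g\,d(\sigma-\tilde\sigma)\Big|\le C\varrho\varepsilon\operatorname{Lip}(g)\quad\text{if $g$ is supported in }B_6.\tag{A.10}$$
The potential of $\sigma$ is $\Phi(y)=L^{-m}\phi(z+Ly)$, and $e_\Phi(A)=L^{-p}e(z+LA)$. Thus (A.5) and Fubini's theorem give
$$\mathbb E\,e_\Phi(B_5\cap\{y_1<t\})\le C(t+1/L),\qquad t\ge0.\tag{A.11}$$

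Fix $\chi_0\in C_c^\infty(B_5)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B_4$. Define
$$s=\ell\sum_{j\ge0}2^{-jp/2}Y_{2^jL}(z),\qquad Z=1+s+\|\chi_0\sigma\|_{H^{-m}},\qquad G=\{s\le L^{m-1/4}\}.$$
Lemma A.3(ii), (A.2) and (A.11) imply
$$\mathbb Es^2\le C/L,\qquad\mathbb EZ^2\le C,\qquad\mathbb P(G^c)\le CL^{-2m-1/2}.\tag{A.12}$$
By the definition of $s$,
$$\Big|\int g\,d\sigma\Big|\le Cs\|g\|_{C^{2p}}\quad\text{for }g\in C_c^\infty(B_6).\tag{A.13}$$
Consequently, $\ell\mu_z/\varrho\to\mathbf 1_Hdy$ vaguely in $B_6$, uniformly on $G$. In particular, $\mu_z(B_5)\le CL^p$, $|\sigma|(B_5)\le C\varrho$ and $Z\le C\varrho$ on $G$.

Let $\Psi$ be the potential of $(1-\chi_0)\sigma$. We claim that
$$\|\nabla^j\Psi\|_{L^\infty(B_3)}\le C_jZ\quad\text{on $G$, for every }j\ge1.\tag{A.14}$$
For $j\ge p$, split $1-\chi_0$ into dyadic pieces. The piece at scale $r$ contributes at most $C_jr^{1-j}\ell Y_{rL}(z)$, and the sum is at most $C_js$.

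For the lower derivatives, note that $|\Phi-\Psi|\le CZ$ on $B_3$, because $|y-\cdot|\in H^m_{\rm loc}$. On $G$, each of the $M^p$ subcubes of $[0,1]^p$ contains points of both kinds, since otherwise (A.13) would give $s\ge c\varrho$. So $\Phi(y)=L^{-m}\psi_0(z+Ly)$ at some point of each subcube, and these values differ by $O(1)$. Applying (P2) to the Taylor polynomial of $\Psi$ of degree $p-1$, minus a constant, proves (A.14).

**Step 2. Admissible competitors.** Write $\sigma_0=\mathbf 1_G\chi_0\sigma$ and work on $G$. Let $\mu'$ be a positive measure on $\overline H$ of mass $n$ that agrees with $\mu_z$ outside $B_2$. Suppose that $\mu'$ is a counting measure plus a positive measure $\beta$ on $B_2$, of mass $|\beta|$. For $\alpha=\ell(\mu'-\mu_z)$, we claim that
$$J(\alpha):=2\int\Psi\,d\alpha+\mathcal E(\sigma_0+\alpha)-\mathcal E(\sigma_0)\ge-C\varrho^2\varepsilon-C(|\beta|/L^p)^{1-1/p}.\tag{A.15}$$
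Observe that $J(\alpha)=\mathcal E(\sigma+\alpha)-\mathcal E(\sigma)$.

First let $\beta=0$. Each cube of the original $\varepsilon$-grid holds at least $1/(2\varepsilon)\gg L^p$ data points. We can thus move the points of $\mu'$ in $B_2$, within their grid cubes, to distinct data points that are not otherwise used. By (A.14) and the mass bounds, this changes $J$ by $O(\varrho^2\varepsilon)$. The result is an $n$-point subsample, for which $J\ge0$ by optimality.

In general, replace $\beta$ by the measure $\hat\beta$ of Lemma A.4 and average over $\hat\beta$. This increases $J$ by at most $C\ell^2|\beta|^{1-1/p}$, which proves (A.15).

**Step 3. The limiting energy distribution.** The measures $\sigma_0$ are bounded in mean square in $H^{-m}$. By (A.12) and (A.13), their Fourier transforms tend to zero in mean square, uniformly on bounded sets. Hence $\mathbb E\|\sigma_0\|_{H^{-m-1}}^2\to0$.

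We now use the construction of [7, 16] in mean square. Let $T$ be a classical pseudodifferential operator of order $-2m$ with compactly supported kernel. If its principal symbol vanishes, then $\mathbb E(T\sigma_0,\sigma_0)\to0$. If that symbol is nonnegative, Gårding's inequality gives, for every $\delta>0$,
$$\operatorname{Re}(T\sigma_0,\sigma_0)\ge-\delta\|\sigma_0\|_{H^{-m}}^2-C_\delta\|\sigma_0\|_{H^{-m-1}}^2.$$
After a diagonal extraction, $\lim\mathbb E(T\sigma_0,\sigma_0)$ is therefore a bounded positive functional of the principal symbol. It is given by a finite positive measure $\mathfrak m(dy,d\omega)$ on $\mathbb R^p\times\mathbb S^{p-1}$.

Normalize $\mathfrak m$ by the constant in the Fourier transform of $-|y|$. For a smooth function $a$, a matrix $A$ with $\det A=1$, and a smooth matrix function $X$, we obtain
$$-\mathbb E\iint a(y)a(y')|A(y-y')|\,d\sigma_0d\sigma_0\to\int a^2|A^{-\top}\omega|^{-p-1}d\mathfrak m,\tag{A.16}$$
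$$-\mathbb E\iint\frac{(y-y')^\top X(y,y')(y-y')}{|y-y'|}\,d\sigma_0d\sigma_0\to\int\{(p+1)\omega^\top X(y,y)\omega-\operatorname{tr}X(y,y)\}\,d\mathfrak m.\tag{A.17}$$
Indeed, $-|Ay|$ has normalized transform $|\det A|^{-1}|A^{-\top}\xi|^{-p-1}$, and differentiation at $A=I$ gives the second symbol.

Let $\overline{\mathfrak m}$ be the spatial marginal of $\mathfrak m$. Then $\mathbb E\|a\sigma_0\|_{H^{-m}}^2$ tends to a fixed positive multiple of $\int a^2d\overline{\mathfrak m}$. We claim that
$$\overline{\mathfrak m}\{y_1\le0\}=0,\qquad\overline{\mathfrak m}(O)>0,\quad\text{where }O=B_2\cap H.\tag{A.18}$$

For the first claim, let $a$ be a cutoff supported in $\{y_1<t\}$ with $|a|\le1$. Put $g=(1-\nabla^2)^{-m}(a\sigma_0)$. The product estimate $[a\chi_0g]\le C\|g\|_{H^m}+C_a\|g\|_{H^{m-1}}$ and (A.2) give
$$\|a\sigma_0\|_{H^{-m}}^2\le\big(C\|a\sigma_0\|_{H^{-m}}+C_a\|\sigma_0\|_{H^{-m-1}}\big)\,e_\Phi(B_5\cap\{y_1<t\})^{1/2}.$$
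By (A.11), $\int a^2d\overline{\mathfrak m}\le Ct$, with $C$ independent of $a$. Now let $t\downarrow0$.

For the second claim, divide $[1/2,1]^p$ into $\lceil C_1L\rceil^p$ equal cubes. If $C_1$ is large, then on $G$ at least half of them contain no selected point. Let $g$ be the sum of rescaled bumps of height one in those cubes. Then $\|g\|_{H^m}\le CL^m$ and, by (A.10), $\int g\,d\sigma\le-c\varrho$. Thus $\|a\sigma_0\|_{H^{-m}}\ge c$ on $G$ for any $a\in C_c^\infty(O)$ equal to one on $[1/2,1]^p$. This proves (A.18).

**Step 4. Homogeneity and isotropy.** Let $E$ be an open ellipsoid. Let $T$ be an affine map whose linear part $A$ has determinant one, and suppose that $\overline E$ and $T^{-1}\overline E$ lie in $O$. We show that
$$\overline{\mathfrak m}(E)\le\int_{T^{-1}E\times\mathbb S^{p-1}}|A^{-\top}\omega|^{-p-1}d\mathfrak m.\tag{A.19}$$

Let $E'$ be a smaller concentric copy of $E$. Choose cutoffs $\chi_1,\chi_2\in C_c^\infty(E)$ with values in $[0,1]$, such that $\chi_1=1$ on $E'$ and $\chi_2=1$ near the support of $\chi_1$. Choose a bump $b\ge0$ of integral one, supported where $\chi_2=1$ and $\chi_1=0$. Writing $T_\#$ for the image of a measure, define
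$$\ell\mu'=(1-\chi_2)\ell\mu_z+\chi_1T_\#(\ell\mu_z)+\{(\chi_2-\chi_1)\varrho+tb\}\,dy,$$
where $t=\int(\chi_2-\chi_1\circ T)\,d\tilde\sigma$. Then
$$\alpha=-\chi_2\tilde\sigma+\chi_1T_\#\tilde\sigma+tb\,dy$$
has mass zero. Since $|t|\le C(s+\varrho\varepsilon)=o(\varrho)$ on $G$, the measure $\mu'$ is positive. It is a counting measure off $E\setminus E'$. By the vague convergence in Step 1, its restriction $\beta$ to $E\setminus E'$ satisfies $|\beta|/L^p\le C|E\setminus E'|+o(1)$.

Take expectations over $G$ in (A.15). By (A.10), replacing $\tilde\sigma$ by $\sigma$ costs $O(\varrho^2\varepsilon)$. The term with $\Psi$ is $O(Z(s+\varrho\varepsilon))$ by (A.13) and (A.14). The other terms containing $tb$ are $O((s+\varrho\varepsilon)^2)$. The measures $(1-\chi_2)\sigma_0$ and $\chi_1T_\#\sigma_0$ have separated supports, so their interaction has a smooth kernel and is $O(s^2)$. All these errors vanish in mean by (A.12). Hence (A.16) gives
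$$\int\{(1-\chi_2)^2-1\}\,d\overline{\mathfrak m}+\int(\chi_1\circ T)^2|A^{-\top}\omega|^{-p-1}d\mathfrak m\ge-C|E\setminus E'|^{1-1/p}.$$
Letting $E'\uparrow E$ proves (A.19).

Applied to translations, (A.19) shows that congruent balls compactly contained in $O$ have equal measure. Therefore $\overline{\mathfrak m}=e_0\,dy$ on $O$, and $e_0>0$ by (A.18).

Next fix such a ball $B$, and take $E=TB$ with $T$ close to the identity. The left side of (A.19) equals $e_0|B|$. So $A=I$ locally minimizes the right side among matrices of determinant one. Differentiating in traceless directions yields
$$\int_{B\times\mathbb S^{p-1}}\omega\omega^\top d\mathfrak m=\frac{e_0|B|}p\,I.\tag{A.20}$$

**Step 5. Pushing the face inward.** Take a smooth field $v(y)=a(y_1)b(y_2,\dots,y_p)\mathbf e_1$ supported in $B_1$, where
$$b\ge0,\qquad\int b=1,\qquad a(0)=1,\qquad\int_0^\infty a(t)t^jdt=0\quad(0\le j\le p+1).$$
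Put $k(y,y')=-v(y)\cdot(y-y')/|y-y'|$, with $k(y,y)=0$, and let
$$\Gamma(y')=\int_Hk(y,y')\,dy.$$
The function $\Gamma$ is the convolution of $y_1/|y|$ with a bounded function of compact support. It is therefore Lipschitz and belongs to $H^p_{\rm loc}\subset H^m_{\rm loc}$. The vanishing moments give
$$|\nabla^j\Gamma(y)|\le C_j|y|^{-p-2-j}\quad\text{outside $B_2$, for }j\ge0.\tag{A.21}$$

For small $\delta>0$, the map $y\mapsto y+\delta v(y)$ sends $\overline H$ into itself. Apply (A.15) to the image of $\mu_z$, with $\beta=0$. Replace $\sigma_0$ by $\chi_0\tilde\sigma$ in $J$, at a cost of $O(\varrho^2\varepsilon)$, and call the result $J(\delta)$.

We have $J(0)=0$ and $|J''|\le C\varrho^2$. For pairs of atoms, this bound follows from $|v(y)-v(y')|\le C|y-y'|$. For the background, it follows from the local integrability of $1/|y|$, and for $\Psi$ from (A.14). Taking $\delta=\sqrt\varepsilon$ gives $J'(0)\ge-C\varrho^2\sqrt\varepsilon$ on $G$, and this bound tends to zero.

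Direct differentiation gives
$$J'(0)=2\int v\cdot\nabla\Psi\,d(\ell\mu_z)+2\iint k(y,y')\,d(\ell\mu_z)(y)\,d(\chi_0\tilde\sigma)(y').$$
On the support of $v$, substitute $\ell\mu_z=\chi_0\tilde\sigma+\varrho\mathbf 1_Hdy$ and symmetrize the quadratic term. The symmetrized kernel and $\Gamma$ are Lipschitz, so (A.10) yields
$$J'(0)=2\int v\cdot\nabla\Psi\,d\sigma_0+\iint\{k(y,y')+k(y',y)\}\,d\sigma_0d\sigma_0+2\varrho\int\Gamma\,d\sigma+O(\varrho^2\varepsilon).$$

The first term is $O(Zs)$ and vanishes in mean. The second has the form (A.17), with $X(y,y')=\int_0^1\nabla v(y'+t(y-y'))\,dt$. By (A.18) and (A.20), its mean tends to
$$\frac{e_0}p\int_H\operatorname{div}v\,dy=-\frac{e_0}p.$$
Finally, $|\int\Gamma\,d\sigma|\le CZ$ for every $z$, by the local $H^m$ bound and (A.21). Hence (A.12) gives $\varrho\,\mathbb E[\mathbf 1_{G^c}|\int\Gamma\,d\sigma|]\le CL^{-1/4}$. We conclude that
$$\liminf\ \varrho\,\mathbb E\int\Gamma\,d\sigma\ge\frac{e_0}{2p}>0.\tag{A.22}$$

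**Step 6. Averaging along the face.** Put $\gamma(t)=\int_{\mathbb R^{p-1}}\Gamma(t,y')\,dy'$. By (A.21), $\gamma$ vanishes at infinity and $|\gamma'(t)|\le C(1+t)^{-4}$ for $t\ge0$. Since $\varrho\ell=DL$,
$$\varrho\,\mathbb E\int\Gamma\,d\sigma=\frac{DL}{|\Sigma_0|}\int\!\!\int_{\Sigma_0}\Gamma\Big(\frac{x-z}L\Big)dz\,d\nu(x).$$
If $\Sigma_0$ is replaced by the whole hyperplane, the inner integral becomes $L^{p-1}\gamma(x_1/L)$. We bound the resulting error in two regions.

If $x_2,\dots,x_p$ all lie in $[2\sqrt R,R-2\sqrt R]$, the inner integral changes by at most $CL^{p+2}R^{-3/2}$. The total variation of $\nu$ is at most $CR^p$.

Elsewhere, it changes by at most $CL^{p+2}(1+x_1)^{-3}$. Each unit layer $j\le x_1<j+1$ of this region meets at most $CR^{p-3/2}$ cells. By (A.5), its $|\nu|$-mass is at most $CR^{p-5/4}$.

Combining these bounds and integrating by parts, we obtain
$$\Big|\varrho\,\mathbb E\int\Gamma\,d\sigma\Big|\le CL^p\int_0^\infty|\gamma'(t)|\,|\Xi(Lt)|\,dt+CL^{p+3}R^{-1/4}.$$
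By assumption, $|\Xi|\le\varepsilon$ on $[0,1/\varepsilon]$. Also $|\Xi|\le C$ everywhere and $R\ge1/\varepsilon$. The right side is therefore at most
$$CL^p\{\varepsilon+(L\varepsilon)^3\}+CL^{p+3}\varepsilon^{1/4},$$
which tends to zero. This contradicts (A.22). □

### A.4 Proofs of the main results

*Proof of Theorem 3.1.* Fix $\varepsilon=\varepsilon(p)$ as in Lemma A.5. If $C_0$ is large, Chernoff's bound shows that $\varepsilon$-regularity fails with probability at most
$$2(R/\varepsilon)^p\exp\{-\varepsilon^{p+2}DN/(3n)\}\le1/n.$$
Assume regularity, and note that $R^{p-1}/n=1/(DR)\asymp n^{-1/p}$. Part (ii) follows from Lemma A.3(i) and from (A.5) with $W=Q$.

For (i), Lemma A.5 gives $t\le1/\varepsilon$ with $|\Xi(t)|>\varepsilon$. If $\Xi(t)<-\varepsilon$, take $I=[0,t/R]$.

Otherwise, choose $\chi\in C_c^\infty(-1,1)$ that equals one on $[-1/2,1/2]$ and is nonincreasing on $[0,1]$. The quantity $R^{1-p}\int\chi(x_1/r)\,d\nu$ is an average of $\Xi$ over $[r/2,r]$. By Lemma A.3(iii), it is at most $\varepsilon/2$ for a sufficiently large constant $r>2/\varepsilon$. Enlarging $C_0$ ensures $r\le R$. Hence $\Xi(t')\le\varepsilon/2$ for some $t'\in(t,r]$, and we take $I=(t/R,t'/R]$. □

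By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability tending to one,
$$\sup_{0\le t\le1}|F_N(S_{[0,t]})-t|\le n^{-2/5}=o(n^{-1/p}).\tag{A.23}$$

*Proof of Corollary 3.2.* Within the cube, each class contains the slabs $S_{[0,t]}$ and consists of convex sets. So Theorem 3.1 gives both bounds. By (A.23), the normalized Kolmogorov-Smirnov statistic is at least $cn^{1/2-1/p}$, which diverges. □

*Proof of Theorem 3.3.* Work with $\varepsilon$-regular data satisfying (A.23), for the fixed $\varepsilon$ above. Define the analytic function
$$\mathcal M(a)=R^{1-p}\int x_1^a\,d\nu,\qquad0<\operatorname{Re}a<p/2.$$
Split $t^a$ smoothly into a piece supported in $[0,1]$ and dyadic pieces at scales $r\le4R$. The first contributes at most $C(1+|a|/\operatorname{Re}a)$, since $|\Xi|\le C$. By Lemma A.3(iii), the piece at scale $r$ contributes at most $C(1+|a|)^{2p}r^{\operatorname{Re}a-p/2}$. Therefore
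$$|\mathcal M(a)|\le C(1+|a|)^{2p}\quad\text{on every closed substrip}.\tag{A.24}$$
Let $\mathcal F$ be the set of all locally uniform limits of such functions as $n\to\infty$. It is compact by Montel's theorem.

We show that $0\notin\mathcal F$. Suppose that $\mathcal M\to0$ along some sequence. Every $g\in C_c^\infty(0,\infty)$ can be written as $g(t)=\int\tilde g(u)t^{1+iu}du$ with $\tilde g$ rapidly decreasing. By (A.24) and dominated convergence, $R^{1-p}\int g(x_1)\,d\nu\to0$.

On the other hand, pass to a subsequence on which the endpoints of the bounded intervals $RI$ from Theorem 3.1(i) converge. By (A.23), the limit interval has positive length. Take $0\le g\le1$ supported in its interior and equal to one except within $\delta$ of its endpoints. Since $\nu\ge-\lambda$, (A.23) gives
$$R^{1-p}\int g(x_1)\,d\nu\le-c+C\delta+o(1).$$
For small $\delta$, this is a contradiction.

By compactness and Hurwitz's theorem, there is $d$ such that no member of $\mathcal F$ has $d$ zeros in $[a_-,a_+]$. For fixed distinct $a_1,\dots,a_d$ in this interval, compactness then gives $c\le\max_j|\mathcal M(a_j)|\le C$ for all large $n$. In the original coordinates,
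$$\Lambda_{U_n^*}(0,\mathbf e_j)-\Lambda(0,\mathbf e_j)=\int(x^{(1)})^{a_j}\,d(F_{U_n^*}-F_N)=\frac{\mathcal M(a_j)}{DR^{1+a_j}}.\tag{A.25}$$
This proves (i).

For (ii), let $\bar T_U$ be the mean of the sufficient statistic over $U$, minus its expectation at $\theta=0$. The Hessian of $-l_U$ does not depend on $U$, and its eigenvalues are bounded above and away from zero on $[-1,1]^d$. If $\bar T_U$ is small, the maximizer $\hat\theta_U$ is therefore interior and $|\hat\theta_U|\asymp|\bar T_U|$. Comparison with Gaussian densities gives
$$\pi_U\{|\theta-\hat\theta_U|>tN^{-1/2}\}\le Ce^{-ct^2}.$$
For the full data, $\bar T=O_P(N^{-1/2})$. For a uniform subsample, $\bar T_U=O_P(n^{-1/2})$. For $U_n^*$, (A.25) places $|\bar T_{U_n^*}|$ between $cn^{-(1+a_+)/p}$ and $Cn^{-(1+a_-)/p}$ with probability tending to one. Since $(1+a_+)/p<1/2$, all assertions follow. □

*Proof of Theorem 3.4.* Put $h_n=n^{-1/p}$ and $I=(\theta_2,\theta_3]$, and let $\delta_U(I)=|I|-F_U(S_I)$. A direct calculation gives
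$$l_U(\theta)=\theta_1\delta_U(I)-KL(\theta),\qquad KL(\theta)=\theta_1|I|+\log\{1-(1-e^{-\theta_1})|I|\}\asymp\theta_1^2|I|.$$
By Theorem 3.1(ii) and (A.23), $\delta_{U_n^*}(I)\le\min(|I|,Ch_n)$. Hence
$$l_{U_n^*}(\theta)\le C\sqrt{h_nKL(\theta)}-KL(\theta).\tag{A.26}$$

Theorem 3.1(i) supplies an interval of length at most $Ch_n$ with $\delta_{U_n^*}\ge ch_n$. Moving each endpoint inward by at most $ch_n/4$ keeps $\delta_{U_n^*}\ge ch_n/2$. Taking $\theta_1\in[c_1,2c_1]$ with $c_1$ small, we get $l_{U_n^*}\ge c_2h_n$ on a set of prior mass at least $ch_n^2$.

By (A.26), $l_{U_n^*}\le c_2h_n/2$ outside $\{c_3h_n\le KL\le C_3h_n\}$, for suitable $c_3$ and $C_3$. The posterior mass outside this set is thus at most $Ch_n^{-2}e^{-c_2Nh_n/2}$, which tends to zero.

A uniform subsample consists of $n$ independent uniform observations. Apply Bernstein's inequality to the intervals with endpoints on a grid of mesh $1/n$, and use $\delta_U(I)\le|I|$ for short intervals. With probability tending to one, this gives $\delta_U(I)\le C\sqrt{|I|\log n/n}$ for all $I$. Hence $l_U\le-2\log n/n$ wherever $KL\ge C\log n/n$, for a large enough $C$.

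Also $l_U\ge-1/N$ on $\{\theta_1\le1/N\}$, which has prior mass $1/N$. Therefore
$$\pi_U\{KL\ge C\log n/n\}\le N\exp(1-2N\log n/n)\le3/N.$$
The same argument with $n=N$ shows that $\pi$ concentrates on $\{KL\le C\log N/N\}$. This set is eventually disjoint from $\{KL\ge c_3h_n\}$, so $\|\pi-\pi_n^*\|_{TV}\to1$ in probability. □
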